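# INVARIANT VARIETIES AND RANK CREATION FOR THE OJA-BROCKETT FLOW

Claude

*Autonomous unpublished manuscript*

The algebraic sets left invariant by the Oja-Brockett flow are classified for almost all covariance and weight matrices, and a formula for the rank of every solution is derived. For all simple spectra and at least two units, it is shown that convergence to the principal components cannot be guaranteed by the nonvanishing of any polynomial in the initial value. It is also shown that all components can be extracted from an initial value of rank one.

**Keywords:** principal component analysis, gradient flows, invariant varieties, stable manifolds, monodromy

## 1. Introduction

Convergence theorems for eigenvector algorithms usually have the same form: the algorithm succeeds provided certain minors of the initial value are nonzero. Behind such a theorem lies a family of invariant algebraic sets. In this paper we determine all such sets for one of the standard learning equations of principal component analysis (PCA). There turn out to be very few, and no theorem of this form holds for that equation.

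Let $A\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{k\times k}$ be symmetric positive definite. The subspace flow of Oja (1989) and the weighted subspace flow of Oja *et al.* (1992) on $\mathbb R^{n\times k}$ are

$$\dot X=AX-XX^\top AX, \tag{1}$$

$$\dot X=AX-XX^\top AXD. \tag{2}$$

Like the flow of Sanger (1989), they move the column space of $X$ by $e^{tA}$ and therefore preserve the rank. The domain of attraction of (1) is described by a determinant (Yan *et al.*, 1994); see (Tsuzuki and Ohki, 2025) for nonsymmetric $A$. Liu and Liu (2022) described the stable manifolds of Oja's stochastic gradient ascent flow by minors.

Our subject is the *Oja-Brockett flow* (Brockett, 1991; Xu, 1993)

$$\dot X=AXD-XDX^\top AX. \tag{3}$$

Yoshizawa, Helmke and Starkov (2001) proved that it is a gradient flow and that each solution converges. Yoshizawa (2026a; 2026b) studied its escape rates, its linearizations and its real and complex equilibria. Liu and Liu (2022) list its stable manifolds as undetermined, even on the orthogonal group.

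Yoshizawa *et al.* (2001) mention in passing that (3), unlike (2), does not preserve the rank. *What does it do to the rank, and which algebraic relations does it preserve instead?* This question does not seem to have been studied. The closest results we know concern the double bracket flow, which (3) induces on orthogonal matrices. It preserves tridiagonal matrices when $D$ has equally spaced diagonal entries (Bloch *et al.*, 1992), and it does not in general preserve total positivity (Bloch and Karp, 2023).

We answer the question completely for almost all $(A,D)$. The only preserved relations are the block pattern of $X$, the number of unit singular values in each block, and the determinants of orthogonal blocks. *Every* orbit is Zariski dense in the set defined by these data (Theorem 1). In particular, the rank jumps at once to the largest value that the block pattern allows.

Two further results hold for all simple spectra. For $k\ge2$, the initial values from which PCA fails form a Zariski dense null set, and the domains of attraction are not semialgebraic (Theorem 2). On the other hand, $k$ units starting from the same small generic weight vector converge to the $k$ ordered principal eigenvectors (Theorem 3). No rank preserving flow can do this.

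Results on the scarcity of invariant varieties for generic polynomial vector fields go back to Jouanolou (1979), but they do not apply to a special family such as (3). We combine Poincaré's formal linearization with the monodromy of a variational equation, an idea introduced by Ziglin (1982) for first integrals. Theorem 2 rests on a logarithmic term at a blow-up time, as in the Kovalevskaya-Painlevé test.

## 2. Invariant Algebraic Sets of the Oja-Brockett Flow

Throughout, $1\le k\le n$ and the spectra of $A$ and $D$ are simple. After orthogonal changes of coordinates,

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad D=\operatorname{diag}(\mu_1,\dots,\mu_k),$$

with $\lambda_1>\dots>\lambda_n>0$ and $\mu_1>\dots>\mu_k>0$. We write $F(X)$ for the right hand side of (3) and set $\nu_i:=\lambda_i\mu_i$. The flow commutes with sign changes of rows and columns, and transposition exchanges the roles of $A$ and $D$. In the variable $L=A^{1/2}XD^{1/2}$ it becomes

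$$\dot L=ALD-LL^\top L, \tag{4}$$

cf. (Yoshizawa, 2026b).

By Theorem 1 of Yoshizawa *et al.* (2001), every solution exists for $t\ge0$ and converges to an equilibrium. The real equilibria are the matrices with entries $0,\pm1$ having at most one nonzero entry in each row and column. Indeed, at an equilibrium $L^\top ALD=(L^\top L)^2$ is symmetric, so $L^\top AL$ commutes with $D$. Hence $(L^\top L)^2$ and $L^\top L$ are diagonal, and the columns $l_j$ of $L$ are orthogonal and satisfy $\mu_jAl_j=\|l_j\|^2l_j$.

We now describe the obvious invariant sets. Choose disjoint nonempty sets of rows $I_\alpha$, disjoint nonempty sets of columns $J_\alpha$, and integers $0\le d_\alpha\le\min(|I_\alpha|,|J_\alpha|)$. The associated *standard set* consists of all $X\in\mathbb R^{n\times k}$ such that

- $X$ vanishes outside the blocks $I_\alpha\times J_\alpha$;
- the block $X_\alpha$ has at least $d_\alpha$ singular values equal to 1;
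- if $d_\alpha=|I_\alpha|=|J_\alpha|$, then $\det X_\alpha$ has a prescribed value $\pm1$.

There are finitely many standard sets, and they do not depend on the eigenvalues.

The *graph* of a matrix $X_0$ is the bipartite graph joining row $i$ to column $j$ when $(X_0)_{ij}\ne0$. Its components, other than isolated vertices, define the *blocks of* $X_0$. Let $\mathcal S(X_0)$ be the standard set with these blocks and with the multiplicities and determinants of $X_0$.

**Lemma 1.** *Each standard set is algebraic, is invariant under (3), and is the image of a connected real analytic manifold under an analytic map. The smallest standard set containing $X_0$ is $\mathcal S(X_0)$.*

*Proof.* Since $F$ acts blockwise, it suffices for the first statement to treat one block. The condition on singular values says that $P:=X^\top X-I$ has rank at most $k-d$. With $H:=X^\top AX$ we have

$$\dot P=-HDP-PDH, \tag{5}$$

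so the rank of $P$ is constant. If $d=n=k$, the set is a component of $\mathrm O(n)$. Otherwise it consists of the matrices $U\operatorname{diag}(I_d,Y)V^\top$ with $U\in\mathrm{SO}(n)$, $V\in\mathrm{SO}(k)$ and $Y$ arbitrary. The last statement holds because multiplicities add and determinants multiply under direct sums. ∎

For the rest of this section we assume:

**(G)** *The numbers $\lambda_1,\dots,\lambda_n,\mu_1,\dots,\mu_k$ are algebraically independent over $\mathbb Q$.*

This excludes a null set of pairs $(A,D)$.

We work with germs of complex analytic sets. A germ is *invariant* if the derivation $F$ maps its ideal into itself. A smooth germ is *algebraic* if it lies in an algebraic set of the same dimension. We use two groups of standard facts.

1. The ideal of an irreducible germ remains prime in the ring of formal power series, and smoothness and inclusions can be tested there (Ruiz, 1993).
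2. A smooth algebraic germ is the graph of analytic functions that are algebraic. Derivatives and compositions of such functions are again algebraic, and the zeros of a nonzero one lie in an algebraic hypersurface; cf. (Bochnak *et al.*, 1998, Ch. 8).

Fix a real equilibrium $X_*$ of rank $r$. We change signs and renumber rows and columns, suspending the ordering of the eigenvalues, so that $X_*=\left[\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right]$. The linearization at $X_*$ is

$$(\mathcal J\xi)_{ij}=\big(\lambda_i\mu_j-\nu_i1_{i\le r}-\nu_j1_{j\le r}\big)\xi_{ij}-\mu_i\lambda_j1_{i,j\le r}\,\xi_{ji}.$$

To list its eigenvalues, introduce *nodes* $a=(\lambda_a,\mu_a)$ of three types:

- *occupied nodes* $(\lambda_i,\mu_i)$, $i\le r$, each owning row $i$ and column $i$;
- *row nodes* $(\lambda_i,0)$, $i>r$, each owning row $i$;
- *column nodes* $(0,\mu_j)$, $j>r$, each owning column $j$.

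A *link* $ab$ is an unordered pair of distinct nodes that are neither both row nodes nor both column nodes. The eigenvalues of $\mathcal J$ are

$$\beta_{ab}=-(\lambda_a-\lambda_b)(\mu_a-\mu_b)\quad(ab\text{ a link}),\qquad -(\nu_i+\nu_j)\quad(i\le j\le r); \tag{6}$$

see also (Yoshizawa, 2026b). The eigenvector of a link is $e_ie_j^\top-e_je_i^\top$ for two occupied nodes and a matrix unit otherwise. The eigenvector for $-(\nu_i+\nu_j)$ is $\lambda_j\mu_ie_ie_j^\top+\lambda_i\mu_je_je_i^\top$.

**Lemma 2.** *There are formal coordinates $x_{ab}$, $p_{ij}=p_{ji}$ at $X_*$ in which (3) reads*

$$\dot x_{ab}=\beta_{ab}x_{ab},\qquad \dot p_{ij}=-(\nu_i+\nu_j)p_{ij}.$$

*(i) In these coordinates every irreducible invariant germ has the form $\mathbb C^{\mathcal E}\times C$. Here $\mathcal E$ is a set of links, and $C$ is an algebraic set of symmetric $r\times r$ matrices that is mapped into itself by $p_{ij}\mapsto s_is_jp_{ij}$ for all $s\in\mathbb C^r$.*

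*(ii) Every smooth invariant germ is the coordinate subspace with the same tangent space.*

*Proof.* Each $\beta_{ab}$ contains a product $\lambda_i\mu_j$, with $(X_*)_{ij}=0$, that occurs in no other eigenvalue. Hence the $\beta_{ab}$ and $\nu_1,\dots,\nu_r$ are linearly independent over $\mathbb Q$. Define the weight of a monomial as the sum of the eigenvalues of its factors. Two monomials then have equal weight only if they have the same $x$-part and scale in the same way under $s$. In particular, they have the same degree. So there are no resonances, and Poincaré's theorem (Arnold, 1988, Ch. 5) provides the coordinates.

Let $\mathfrak p$ be the formal ideal of an irreducible invariant germ, and $\mathfrak m$ the maximal ideal. Modulo $\mathfrak m^N$, the projection onto a given weight is a polynomial in the derivation $F$. Since ideals are closed in the $\mathfrak m$-adic topology, $\mathfrak p$ contains the weight components of its elements and is generated by them. Such a component is a monomial in $x$ times a polynomial in $p$ that is homogeneous in each $s_i$. As $\mathfrak p$ is prime, it contains one of these factors. This proves (i).

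If the germ is smooth, its tangent space is a coordinate subspace, because the eigenvalues are distinct. A coordinate vanishing on the tangent space is the linear part of an element of $\mathfrak p$. It is then a weight component of that element, and so lies in $\mathfrak p$. Comparing dimensions gives (ii). ∎

The obstruction to algebraicity comes from the rotations

$$R(\tau)=(1+\tau^2)^{-1/2}\begin{bmatrix}1&\tau\\-\tau&1\end{bmatrix}.$$

For $n=k=2$, the flow (3) restricts to $\dot\tau=-(\lambda_1-\lambda_2)(\mu_1-\mu_2)\tau$ on this curve.

**Lemma 3.** *Let $l_1,l_2,m_1,m_2$ be real numbers whose four products $l_im_j$ are linearly independent over $\mathbb Q$, and let $\beta=-(l_1-l_2)(m_1-m_2)$. Then*

$$\beta\tau\,\frac{dz}{d\tau}=-R(\tau)^\top\operatorname{diag}(l_1,l_2)\,R(\tau)\operatorname{diag}(m_1,m_2)\,z \tag{7}$$

*has no nonzero local solution whose direction $[z_1:z_2]$ is algebraic in $\tau$.*

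*Proof.* With $y=\tau^2$ and $z=(\zeta_1,\tau\zeta_2)^\top$, the system becomes

$$2\beta y\,\frac{d\zeta}{dy}=-\frac1{1+y}\begin{bmatrix}(l_1+l_2y)m_1&(l_1-l_2)m_2y\\(l_1-l_2)m_1&(l_2+l_1y)m_2\end{bmatrix}\zeta-\beta\begin{bmatrix}0\\\zeta_2\end{bmatrix}.$$

This system is Fuchsian. Its singular points are $0,-1,\infty$, with respective exponents

$$\Big\{-\frac{l_1m_1}{2\beta},\,-\frac{l_2m_2}{2\beta}-\frac12\Big\},\qquad\Big\{0,\,-\frac12\Big\},\qquad\Big\{\frac{l_2m_1}{2\beta},\,\frac{l_1m_2}{2\beta}+\frac12\Big\}.$$

An algebraic direction has a finite monodromy orbit, so it is fixed by positive powers of the monodromy matrices $M_0$ and $M_\infty$. The exponent differences at $0$ and $\infty$ are irrational, so these powers have the same eigenlines as $M_0$ and $M_\infty$. The direction is therefore a common eigenline of all three monodromy matrices, whose product is the identity. Hence three exponents, one from each point, add up to an integer. This gives $l_im_j-l_hm_h\in\mathbb Z\beta$ for some $h$ and some $i\ne j$, contradicting the independence. ∎

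**Lemma 4.** *Let $B$ be a smooth algebraic invariant germ at $X_*$, with set of links $\mathcal E$.*

*(i) If $ab,ac\in\mathcal E$ and $bc$ is a link, then $bc\in\mathcal E$.*

*(ii) If $a,c$ are row nodes, $b,d$ are column nodes, and $ab,bc,cd\in\mathcal E$, then $ad\in\mathcal E$.*

*Proof.* (i) Put $\tilde A=\operatorname{diag}(\lambda_a,\lambda_b,\lambda_c)$ and $\tilde D=\operatorname{diag}(\mu_a,\mu_b,\mu_c)$. Consider (3) with these coefficients on $\mathrm{SO}(3,\mathbb C)$. For $\Theta$ near $I$, let $\pi(\Theta)$ be obtained from $X_*$ by writing $\Theta$ into the rows and columns owned by $a,b,c$. Here a row of $\Theta$ indexed by a column node is discarded, and so is a column indexed by a row node. Discarded rows and columns correspond to zeros of $\tilde A$ and $\tilde D$, so $\pi$ maps solutions to solutions. It is an immersion at $I$, and by Lemma 2(ii) its image is the $(x_{ab},x_{ac},x_{bc})$-space.

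Suppose $bc\notin\mathcal E$. Then $\Sigma=\pi^{-1}(B)$ is a smooth invariant surface containing the $x_{ab}$-axis $\Theta=\operatorname{diag}(R(\tau),1)$. Along this curve the tangent plane of $\Sigma$ lies in $d\pi^{-1}(TB)$. That space has dimension two at $\tau=0$, so the two coincide for small $\tau$. Hence the tangent plane is algebraic in $\tau$.

Modulo the tangent of the curve, a variation is determined by $z=(\delta\Theta_{ca},\delta\Theta_{cb})^\top$. With $\tilde H=\Theta^\top\tilde A\Theta$, the last row $\ell$ of $\Theta$ satisfies $\ell\tilde H=\lambda_c\ell$, and therefore

$$\dot\ell=\ell\,(\tilde D-\mu_cI)(\lambda_cI-\tilde H).$$

Linearizing at $\ell=(0,0,1)$ shows that $z$ solves (7) with

$$(l_1,l_2)=(\lambda_a-\lambda_c,\ \lambda_b-\lambda_c),\qquad(m_1,m_2)=(\mu_a-\mu_c,\ \mu_b-\mu_c).$$

At most one of the three nodes is a row node and at most one is a column node, so (G) makes the four products independent. The tangent planes of $\Sigma$ thus contradict Lemma 3.

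(ii) Suppose $ad\notin\mathcal E$. Varying only the $2\times2$ block owned by the four nodes gives an invariant copy of $\mathbb C^{2\times2}$, with $X_*$ as its origin. It meets $B$ in a smooth invariant germ of dimension three, cut out by algebraic functions. The Zariski closure $Y$ of this germ is an irreducible invariant hypersurface of $\mathbb C^{2\times2}$. It contains the $x_{ab}$-axis, hence a matrix unit, which is an equilibrium of rank one.

At this equilibrium the $2\times2$ system has three links and one further coordinate $p_{11}$. By Lemma 2(i), a branch of $Y$ there is a coordinate hyperplane. By part (i), it can only be $p_{11}=0$. By Lemma 2(ii), this is the germ of the invariant hypersurface $\det(X^\top X-I)=0$. Hence this determinant vanishes on $Y$, which is impossible since $0\in Y$. ∎

**Lemma 5.** *Let $n=k=2$ and $X_*=I$. Neither the $(x_{12},p_{12})$-plane nor the $p_{12}$-axis is an algebraic germ.*

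*Proof.* Suppose the plane is algebraic. It contains the curve $R(\tau)$. The differential of $X\mapsto X^\top X-I$ maps its tangent planes along this curve to lines of symmetric matrices, algebraic in $\tau$. By (5), these lines are spanned by a solution of $\dot\Pi=-HD\Pi-\Pi DH$, where $H=R^\top AR$. Factoring the binary quadratic form $\Pi$ at one point gives $\Pi=z\tilde z^\top+\tilde zz^\top$, where $z,\tilde z$ solve (7) with $l_i=\lambda_i$ and $m_j=\mu_j$. The direction of $z$ is then algebraic, contradicting Lemma 3.

Put $\sigma=\nu_1+\nu_2$. The axis is parametrized by a series $X(w)=I+\sum_{m\ge1}X_mw^m$ with

$$-\sigma wX'(w)=F(X(w)),\qquad X_1=\begin{bmatrix}0&\lambda_2\mu_1\\\lambda_1\mu_2&0\end{bmatrix}. \tag{8}$$

For $m\ge2$, this expresses $(m\sigma+\mathcal J)X_m$ polynomially in the earlier coefficients. For *all* positive $\lambda_i,\mu_j$, distinct or not, the eigenvalues of $\mathcal J$ exceed $-2\sigma$. So (8) determines the $X_m$ uniquely. They are rational functions of $(\lambda,\mu)$ over $\mathbb Q$, without poles at positive values. The same holds for the coefficients of $Y(w):=X(w)^{-\top}$.

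If the axis is algebraic, then for some $N$ the series $Y_{11}^iY_{22}^j$, $0\le i,j\le N$, are linearly dependent. Equivalently, all maximal minors of their array of coefficients vanish. By (G) these minors vanish identically in $(\lambda,\mu)$. Hence $Y_{11}$ and $Y_{22}$ are algebraically dependent for all positive parameters.

Now take $A=I$. Then $Y=X^{-\top}$ satisfies $\dot Y=(Y^{-\top}-Y)D$, and substitution verifies the solution

$$Y=\begin{bmatrix}\cos\mu_1\theta&\sin\mu_2\theta\\\sin\mu_1\theta&\cos\mu_2\theta\end{bmatrix},\qquad\dot\theta=-\tan\sigma\theta.$$

With $w=-\sigma^{-1}\sin\sigma\theta$, it yields the solution of (8). For $(\mu_1,\mu_2)=(\sqrt2,1)$ its diagonal entries are algebraically independent, a contradiction. ∎

We can now prove the main result.

**Theorem 1.** *Assume (G). For every $X_0\in\mathbb R^{n\times k}$, the Zariski closure of the orbit $\{X(t):t\ge0\}$ of (3) is $\mathcal S(X_0)$. Consequently, the invariant real algebraic sets of (3) are exactly the unions of standard sets.*

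*Proof.* Let $V\subset\mathbb C^{n\times k}$ be the complex Zariski closure of the orbit. Its ideal is preserved by $F$, and it is prime because $X(t)$ is analytic. The variety $V$ contains a real equilibrium, namely $\lim X(t)$. Choose a real equilibrium $X_*\in V$ of *least rank*, normalized as above. The local flow fixes $X_*$ and preserves $V$, so each branch of $V$ at $X_*$ is invariant. Each branch thus has the form $\mathbb C^{\mathcal E}\times C$.

We first show that $C=\{0\}$ for every branch. Suppose that $p_{ii}$ does not vanish identically on $C$. Scaling shows that $C$ contains the $p_{ii}$-axis. This axis is the germ of the invariant line $X_*+\mathbb Ce_ie_i^\top$. Then $V$ contains the equilibrium $X_*-e_ie_i^\top$, of smaller rank. Hence all $p_{ii}$ vanish on all branches.

Suppose next that some $p_{ij}$, $i\ne j$, does not vanish identically on some branch. Scaling now shows that this branch contains the $p_{ij}$-axis. Let $\mathcal A$ be the invariant affine space obtained by varying the block $\{i,j\}\times\{i,j\}$ of $X_*$. Its germ is the $(x_{ij},p_{ii},p_{ij},p_{jj})$-space. Every branch of $V$ meets $\mathcal A$ in a coordinate subspace of the $(x_{ij},p_{ij})$-plane. So either this plane or the $p_{ij}$-axis is a branch of the algebraic set $V\cap\mathcal A$, contradicting Lemma 5.

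Fix a branch $B$. We have shown that $B=\mathbb C^{\mathcal E}$, so it is smooth and Lemma 4 applies. Regard $\mathcal E$ as a graph on the nodes. We claim that it contains every link whose ends lie in one component. Otherwise, take a shortest path $a_0,\dots,a_m$ between the ends of a missing link, so that $m\ge2$. By Lemma 4(i), no pair $a_ia_{i+2}$ is a link. Hence $m\ge3$, and the path alternates between row nodes and column nodes. Lemma 4(ii) then shortens it, which proves the claim.

Each component of $\mathcal E$, other than an isolated row or column node, owns a block. Let $d_\alpha$ be its number of occupied nodes, and let $\mathcal S$ be the standard set through $X_*$ with these data. Near $X_*$, the condition on a block is the vanishing of a $d_\alpha\times d_\alpha$ Schur complement of $X_\alpha^\top X_\alpha-I$. These equations have the independent linear parts $\xi_{ij}+\xi_{ji}$, with $i\le j$ occupied. So $\mathcal S$ is smooth at $X_*$, with tangent space spanned by the eigenvectors of the links in $\mathcal E$. By Lemma 2(ii), its complexified germ is $B$.

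A polynomial vanishing on $B$ vanishes on $V$ by irreducibility, and on $\mathcal S$ by Lemma 1. Hence $V$ and $\mathcal S$ have the same ideal, and $\mathcal S$ is the real Zariski closure of the orbit. Lemma 1 now gives $\mathcal S=\mathcal S(X_0)$. Finally, an invariant algebraic set is the union of the Zariski closures of its orbits. ∎

**Corollary 1.** *Assume (G), and let the blocks of $X_0$ have sizes $n_\alpha\times k_\alpha$. Then*

$$\operatorname{rank}X(t)=\sum_\alpha\min(n_\alpha,k_\alpha)$$

*for all $t\ge0$ outside a closed discrete set, and in particular for all small $t>0$. If the graph of $X_0$ is connected, this rank is $k$.*

*Proof.* The sum is the largest rank attained on $\mathcal S(X_0)$. By Theorem 1, some minor of that size is a nonzero analytic function of $t$. ∎

**Remark 1.** Some hypothesis beyond simple spectra is needed. If $D=A$, the skew-symmetric matrices are invariant, and for odd $n$ they are all singular.

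**Remark 2.** Theorem 1 shows that (3) generically has no nonconstant rational first integral. The flow (2) behaves differently. For $n=4$ and $k=2$, the ratio $\Delta_{12}\Delta_{34}/(\Delta_{13}\Delta_{24})$ of maximal minors of $X$ is constant along its solutions.

## 3. Stable Manifolds and Domains of Attraction

We return to the decreasing order of the eigenvalues and drop (G). By (6), all equilibria are hyperbolic, and the asymptotically stable ones are $(\pm e_1,\dots,\pm e_k)$. The other stable manifolds $W^s(X_*)$ together form a null set, which we call the *exceptional set*. For $k=1$ it is the hyperplane $X_{11}=0$. For $k\ge2$, the equilibrium

$$X_\dagger=(e_2,e_1,e_3,\dots,e_k)$$

has exactly one positive eigenvalue, so $W^s(X_\dagger)$ is an analytic hypersurface.

**Theorem 2.** *Let $k\ge2$, and let $A$ and $D$ have simple spectra.*

*(i) No nonzero polynomial vanishes on $W^s(X_\dagger)$. Hence there is no nonzero polynomial $g$ such that $g(X_0)\ne0$ implies convergence to an asymptotically stable equilibrium.*

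*(ii) No asymptotically stable equilibrium has a semialgebraic domain of attraction.*

*Proof.* (i) We use (4). Write the upper left $2\times2$ block of $L$ as $\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$, and keep all other entries at their values for $X_\dagger$. On the quadrant $Q=\{a=d=0,\ b,c>0\}$ the flow is

$$\dot b=(\lambda_1\mu_2-b^2)b,\qquad\dot c=(\lambda_2\mu_1-c^2)c,$$

so $Q\subset W^s(X_\dagger)$. Along $Q$, variations in the $(a,d)$-plane satisfy

$$\dot a=(\nu_1-b^2-c^2)a-bc\,d,\qquad\dot d=(\nu_2-b^2-c^2)d-bc\,a.$$

At $X_\dagger$ this plane contains the unstable eigenvector and the stable eigenvector $(\sqrt{\nu_2},\sqrt{\nu_1})$. It is therefore transverse to $W^s(X_\dagger)$ near $X_\dagger$, and by invariance along all of $Q$. It meets the tangent hyperplanes of $W^s(X_\dagger)$ in an invariant analytic line field on $Q$. The coordinate $w=(a-d)/(a+d)$ of this line obeys

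$$\dot w=\kappa(1-w^2)+2bc\,w,\qquad\kappa=\tfrac12(\nu_1-\nu_2)>0. \tag{9}$$

At $X_\dagger$ we have $-1<w<0$. By (9), this interval is invariant in backward time. Hence $-1<w<0$ on $Q$.

Consider the orbit in $Q$ given for $t>0$ by

$$b^2=\frac{\lambda_1\mu_2}{1-e^{-2\lambda_1\mu_2t}},\qquad c^2=\frac{\lambda_2\mu_1}{1-e^{-2\lambda_2\mu_1t}}.$$

As $t\to0$, we have $2bc=1/t+O(1)$. So $\dot\rho=2bc\,\rho$ has a solution $\rho\sim t$, and (9) gives

$$\frac{d}{dt}\Big(\frac w\rho\Big)=\frac{\kappa(1-w^2)}{\rho}.$$

Since $w$ is bounded, $w=O(t|\log t|)$, and so $w\to0$. Integrating again yields

$$w\sim\kappa\,t\log t\qquad(t\to0). \tag{10}$$

Suppose a nonzero polynomial vanishes on $W^s(X_\dagger)$. Then this hypersurface is an algebraic germ at $X_\dagger$, and $w(b,c)$ is an algebraic function there. By analyticity, a relation $\sum_jG_j(b,c)w^j=0$ holds on all of $Q$, with polynomials $G_j$ that have no common factor. These have only finitely many common zeros, so they do not all vanish along our orbit.

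Along the orbit, the $G_j$ are meromorphic in $\sqrt t$ at $t=0$. By (10), each nonzero term $G_jw^j$ is asymptotic to $C_jt^{q_j}(\log t)^j$ with $C_j\ne0$. No two of these have the same order of magnitude, so their sum cannot vanish. This proves (i).

(ii) Sign changes permute the $2^k$ domains of attraction transitively. If one were semialgebraic, then so would be the exceptional set. A semialgebraic null set lies in an algebraic hypersurface, contradicting (i). ∎

For generic spectra, Theorem 1 settles the same question for every equilibrium. It also covers orthonormal initial values, the setting of Liu and Liu (2022).

**Corollary 2.** *Assume (G).*

*(i) The stable manifold $W^s(X_*)$ is semialgebraic if and only if $X_*=0$, or $X_*=\pm e_ie_j^\top$ with $i=n$ or $j=k$.*

*(ii) Let $k\ge2$, $n\ge3$ and $\mathrm{St}=\{X:X^\top X=I_k\}$. Then $W^s(X_\dagger)\cap\mathrm{St}$ is Zariski dense in the component of $\mathrm{St}$ containing $X_\dagger$.*

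*Proof.* (i) Suppose $W^s(X_*)$ is semialgebraic. Its Zariski closure $\mathcal S$ is irreducible, invariant and of the same dimension. By Theorem 1 it is a standard set. It contains $\frac12X_*$, so all $d_\alpha$ vanish and $\mathcal S$ is a linear space. Thus $X_*$ is asymptotically stable within $\mathcal S$, and $W^s(X_*)$ is the product of the domains of attraction of its blocks. By Theorem 2(ii), each block has only one row or only one column.

On the other hand, $\mathcal S$ contains all stable eigenvectors. If $X_*$ has rank at least two, the eigenvectors of the second family in (6) force a block with at least two rows and two columns. If $X_*=\pm e_ie_j^\top$ with $i<n$ and $j<k$, the stable eigenvectors $e_ne_j^\top$ and $e_ie_k^\top$ do the same. Both cases are therefore excluded.

Conversely, $W^s(0)=\{0\}$. For $X_*=\pm e_ie_k^\top$, all stable eigenvectors lie in the last column, which carries a one-unit flow. The stable manifold consists of the matrices supported in that column whose first nonzero entry is in row $i$ and has the given sign. The case $i=n$ follows by transposition.

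(ii) The unstable eigenvector at $X_\dagger$ is tangent to $\mathrm{St}$, so $W^s(X_\dagger)\cap\mathrm{St}$ has codimension one in $\mathrm{St}$. A matrix in $\mathrm{St}$ with disconnected graph either has a zero row or splits into blocks of sizes $n_1\times k_1$ and $n_2\times k_2$. These conditions have codimensions $k\ge2$ and $n_1k_2+n_2k_1-k_1k_2\ge n-1\ge2$, respectively. So $W^s(X_\dagger)\cap\mathrm{St}$ contains a matrix with connected graph, and Theorem 1 applies to its orbit. ∎

## 4. Convergence from Initial Values of Rank One

Finally, we show that the rank created by the flow can persist in the limit. Condition (G) is not needed, so weights such as $D=\operatorname{diag}(k,\dots,1)$ are allowed. For small times the mechanism is that of a Krylov method.

**Proposition 1.** *If $X_0$ has rank one and no zero entry, then $X(t)$ has rank $k$ for all small $t>0$.*

*Proof.* Write $L(0)=uv^\top$ and $L(t)=\sum L_mt^m$. By (4),

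$$(m+1)L_{m+1}=AL_mD-\sum_{a+b+c=m}L_aL_b^\top L_c.$$

By induction, $L_m-A^mu(D^mv)^\top/m!$ is a combination of the $A^iu(D^jv)^\top$ with $i,j<m$. The vectors $A^iu$, $0\le i<n$, and $D^jv$, $0\le j<k$, are bases. In these bases, the $(i,j)$ entry of $L(t)$ is $1_{i=j}\,t^i/i!+O(t^{\max(i,j)+1})$. Its leading $k\times k$ minor is therefore asymptotic to $\prod_{i<k}t^i/i!$. ∎

From a small initial value the components are learned one after another, as is familiar from linear networks (Saxe *et al.*, 2014). Here we must show that the cubic term does not destroy the later components while they are still very small.

**Theorem 3.** *Let $A$ and $D$ have simple spectra, and let $Z\in\mathbb R^{n\times k}$, of any rank, satisfy $Z_{11}\cdots Z_{kk}\ne0$. For all sufficiently small $\epsilon>0$, the solution of (3) with $X(0)=\epsilon Z$ converges to*

$$\big(\operatorname{sgn}(Z_{11})e_1,\dots,\operatorname{sgn}(Z_{kk})e_k\big).$$

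*Proof.* We use (4). After changing signs and renaming $Z$, we may assume $L(0)=\epsilon Z$ with $Z_{jj}>0$. Let $\epsilon\le\frac12$. The letter $K$ denotes constants independent of $\epsilon$ and $t$.

Put $m_0=1$ and $m_j(t)=\min(1,\epsilon e^{\nu_jt})$ for $1\le j\le k$. Then $m_j$ reaches 1 at time $T_j=\nu_j^{-1}\log(1/\epsilon)$. Set $T_0=0$ and $T_{k+1}=\infty$. Let $\theta_0=\frac12$, and for $1\le l<k$ let

$$\theta_l=\frac{(\lambda_l-\lambda_{l+1})(\mu_l+\mu_{l+1})}{2(\nu_l-\nu_{l+1})},\qquad\text{so that}\qquad1-\theta_l=\frac{(\mu_l-\mu_{l+1})(\lambda_l+\lambda_{l+1})}{2(\nu_l-\nu_{l+1})}.$$

Define row and column weights

$$r_i=\prod_{0\le l<\min(i,k)}\Big(\frac{m_{l+1}}{m_l}\Big)^{\theta_l},\qquad c_j=\prod_{0\le l<j}\Big(\frac{m_{l+1}}{m_l}\Big)^{1-\theta_l}.$$

All factors are at most 1. With $\theta=\min_l\min(\theta_l,1-\theta_l)>0$, we have

$$r_jc_j=m_j,\qquad r_ic_j\le m_1,\qquad r_j,c_j\le m_j^\theta,\qquad r_i(0)c_j(0)=\epsilon. \tag{11}$$

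Let $\delta_j=L_{jj}$, and $\delta_i=0$ for $i>k$. Let $N$ have the entries $N_{ij}=L_{ij}/(r_ic_j)$ for $i\ne j$ and zeros on the diagonal. Define $\eta_j$ by

$$\dot\delta_j=(\nu_j-\delta_j^2+\eta_j)\delta_j.$$

Let $[0,t^*)$ be the maximal interval on which $\delta_1,\dots,\delta_k>0$ and

$$\int_0^t\Big(\sum_j|\eta_j|+m_1^2\big(\|N\|+\|N\|^2\big)\Big)<1. \tag{12}$$

The estimates below hold on this interval.

The function $u=\delta_j^{-2}$ solves the linear equation $\dot u=2-2(\nu_j+\eta_j)u$. By (12), it is within a factor $e^{\pm2}$ of the solution with $\eta_j=0$. For $t\ge T_j$ it is therefore bounded, and $v=u-1/\nu_j$ solves $\dot v=-2\nu_jv-2\eta_ju$ with integrable forcing. Hence

$$K^{-1}m_j\le\delta_j\le Km_j,\qquad\int_0^{t^*}\big|\delta_j-\sqrt{\nu_j}\,1_{t>T_j}\big|\,dt\le K. \tag{13}$$

A term $L_{ib}L_{ab}L_{aj}$ of $(LL^\top L)_{ij}$ carries the weight $r_ic_j(r_ac_b)^2\le r_ic_jm_1^2$. Separating the terms with at least two off-diagonal factors, we obtain

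$$\dot N_{ij}=\Big(\lambda_i\mu_j-\delta_i^2-\delta_j^2-\frac d{dt}\log(r_ic_j)\Big)N_{ij}-\delta_i\delta_j\frac{r_jc_i}{r_ic_j}N_{ji}+E_{ij},$$

where the $N_{ji}$ term is absent for $i>k$, and

$$|E_{ij}|+|\eta_j|\le Km_1^2\big(\|N\|^2+\|N\|^3\big). \tag{14}$$

By (11) and (13), the coefficient of $N_{ji}$ has modulus at most $K(r_jc_i)^2\le Km_{\max(i,j)}^{2\theta}$. Its integral up to $T_{\max(i,j)}$ is thus bounded, and afterwards it equals $-\delta_i\delta_j$.

Now replace each $\delta_j$ by $\sqrt{\nu_j}\,1_{t>T_j}$ in the equation for $N$, and omit $E$. By (12)–(14), the error has norm at most $\phi(t)\|N\|$ with $\int\phi\le K$. On each interval $(T_s,T_{s+1})$, what remains is a constant symmetric linear operator. We check that it is negative definite.

For $i,j\le s$, it acts on $(N_{ij},N_{ji})$ with eigenvalues $-(\nu_i+\nu_j)$ and $-(\lambda_i-\lambda_j)(\mu_i-\mu_j)$. On all other entries it is diagonal. Let $i>\max(j,s)$. We have $r_ic_j=m_jr_i/r_j$ and $\frac d{dt}\log(m_{l+1}/m_l)\ge-(\nu_l-\nu_{l+1})$ for $l\ge1$. The diagonal coefficient is therefore at most

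$$-(\lambda_j-\lambda_i)\mu_j+\sum_{j\le l<\min(i,k)}(\lambda_l-\lambda_{l+1})\frac{\mu_l+\mu_{l+1}}2<0.$$

The case $j>\max(i,s)$ is the same, with $\lambda$ and $\mu$ exchanged.

Since $N(0)$ does not depend on $\epsilon$, Gronwall's inequality gives $\|N(t)\|\le Ke^{-\gamma t}$ with $\gamma>0$ independent of $\epsilon$. By (14), the integral in (12) is then at most $K\int_0^\infty m_1^2e^{-\gamma t}dt$. This tends to zero with $\epsilon$, by dominated convergence. Together with (13), it shows that $t^*=\infty$ for small $\epsilon$. The off-diagonal entries of $L$ thus tend to zero, while $\delta_j\ge K^{-1}$ for $t\ge T_k$. This identifies the limiting equilibrium. ∎

**Corollary 3.** *Let all $k$ columns of $X(0)$ equal $\epsilon u$. The solution converges to the ordered principal eigenvectors, up to signs, for all small $\epsilon>0$ if and only if $u_1\cdots u_k\ne0$.*

*Proof.* Sufficiency is Theorem 3. Necessity holds because a zero row stays zero. ∎

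**Remark 3.** The threshold for $\epsilon$ depends on $Z$, $A$ and $D$. By Theorem 2(i), smallness cannot be omitted from Theorem 3 when $k\ge2$. We have not decided whether almost every rank one matrix of arbitrary norm converges to the principal components.
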